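# A SHARP THRESHOLD FOR INFERENCE ON THE RANK AND SINGULAR VALUES OF AN ARBITRARY COEFFICIENT MATRIX

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when data from a Gaussian multivariate regression can establish how many singular values of the coefficient matrix exceed a given level, with an error guarantee that holds for every matrix. No assumption is made on the rank or the spectral gaps. We give an explicit function of the spectrum that determines the required sample size. The leading constant is identified exactly when the matrix is square or the count is small relative to the dimensions, and within a factor $3/2$ in all cases. This extends the Baik–Ben Arous–Péché detection threshold from finitely many spikes to arbitrary matrices, and to levels inside the spectrum. One procedure, computed from the sample singular values, attains the bound. It also yields confidence intervals with finite-sample coverage for every singular value. The lower bound uses a prior on complex matrices. We show that no prior on real alternatives to a fixed matrix can give the same constant.

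*Key words and phrases.* Exact separation, Honest inference, Multivariate regression, Nuclear norm, Phase transition, Rank selection.

## 1. INTRODUCTION

We work with the multivariate regression model
$$Y=XA+E,\tag{1.1}$$
in which $Y$ is $n\times T$, the design $X$ is a fixed $n\times p$ matrix, and the errors have variance $\sigma^2$. The rank of $A$ counts the latent factors linking predictors to responses, and its singular values measure their strengths.

Choudhury, Das and Chatterjee (2026) seek inference on these quantities when the rank is unknown. They threshold the nuclear norm penalized (NNP) estimator, prove that its rank is eventually correct, and deduce that a Perturbation Bootstrap reproduces the limit laws of the singular values. Their guarantees concern a fixed matrix of fixed size, as do the Bootstrap rank tests of Portier and Delyon (2014) and Chen and Fang (2019). They do not say whether a given sample is large enough, or whether the data can reveal this.

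We study that question. No sample can distinguish zero from an arbitrarily small singular value, so the rank must be measured at a level $s>0$. Put $C_n=X^\top X/n$ and $\Theta=C_n^{1/2}A$, which has the same rank as $A$. Let $a_1\ge\dots\ge a_m$ be the singular values of $\Theta$, where $m=\min(p,T)$, and put
$$r(s)=\#\{i:a_i>s\}.$$
A *certificate* either announces a value of $r(s)$ or abstains. For every $A$, it may make a false announcement with probability at most $\alpha$. We want the sample size at which a certificate can avoid abstaining at a given spectrum. With $a_i=0$ for $i>m$, the answer is $\sigma^2N(s)$, where
$$N(s)=\sum_{i\le m}\frac{a_i^2}{(s^2-a_i^2)^2}+s^2\Big(\sum_{i\le p}\frac1{(s^2-a_i^2)^2}\Big)^{1/2}\Big(\sum_{i\le T}\frac1{(s^2-a_i^2)^2}\Big)^{1/2}.\tag{1.2}$$
More precisely, for every $\gamma\in(0,1)$ we prove the following.

- Certification is possible if $n\ge(1+\gamma)\sigma^2N(s)+C\sigma^2N_0(s)$ (Theorem 4.1). Here $N_0$ measures the effect of a single singular value, and $C$ depends only on $\alpha$ and $\gamma$.
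- Every certificate fails with probability bounded away from zero if $n\le(1-\gamma)\sigma^2N_-(s)$ (Theorem 3.1). Here $N_-\ge2N/3$ always. Also $N_-=N$ for square matrices, and $N_-/N\to1$ when $r(s)=o(m)$.

For $A=0$, formula (1.2) is $\sqrt{pT}/s^2$. This is the transition of Baik, Ben Arous and Péché (2005), in the rectangular form of Benaych-Georges and Nadakuditi (2012). That it is also the limit of reliable detection against pure noise is known; see Johnstone and Onatski (2020), Montanari, Reichman and Zeitouni (2017) and Perry et al. (2018) for this and related spiked models. Bykhovskaya, Gorin and Sodin (2025) construct asymptotic intervals that remain valid across the transition, for finitely many signals. For arbitrary matrices, Bunea, She and Wegkamp (2011) recover the count when there is a gap of order $\sigma\sqrt{(p+T)/n}$. Thépaut and Verzelen (2021) find worst-case rates for Schatten norms. Neither gives the difficulty of a particular spectrum.

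The closest earlier work is on exact separation. When $p$ and $T$ grow proportionally, $n>\sigma^2N(s)$ is the condition describing the gaps of the limiting sample spectrum (Dozier and Silverstein (2007)). The numbers of sample and population singular values above such a gap agree asymptotically (Loubaton and Vallet (2011), Capitaine (2014)). Vallet, Loubaton and Mestre (2012) assume a condition of this kind in order to estimate subspaces. Bandeira, Boedihardjo and van Handel (2023) locate the sample spectrum nonasymptotically, with an error that grows with the dimension. These results predict the sample from the population. Our additions are a separation theorem with no dimension factor, a converse that passes from the sample to an unrestricted population, and a proof that the separation condition is necessary for every statistical method.

The upper bound follows resolvents along stochastic characteristics, a method used by Huang and Landon (2019) and von Soosten and Warzel (2019). The lower bound starts from the second moment method of the spiked literature. The power function of an invariant test is entire, as in Bargmann (1961), and depends only on a characteristic polynomial. We may therefore average it over complex matrices whose Gram matrices have real nonnegative eigenvalues. Such a prior draws on the singular values on both sides of $s$ at once.

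Section 2 fixes notation and assumptions. Section 3 gives the lower bound, Section 4 the procedures, and Section 5 examples. All proofs are in the Appendix.

## 2. NOTATIONS AND REGULARITY CONDITIONS

Write $M=\max(p,T)$ and $\nu=M-m$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_k$, so that $\|\cdot\|_2$ is the Frobenius norm. Fix $\alpha\in(0,1)$. We use the following conditions.

- (C.1) The entries of $E$ are independent $N(0,\sigma^2)$ variables.
- (C.2) $X$ has rank $p$.
- (C.3) Either $\sigma$ is known and $\hat\sigma=\sigma$, or $\hat\sigma^2$ is the residual mean square and $(n-p)T\ge16M/\alpha$.

None of these restricts $A$. Under (C.1) and (C.2), the least squares estimator of $\Theta$ is
$$\hat\Theta=\Theta+\sigma n^{-1/2}Z,$$
where $Z$ has independent standard normal entries and is independent of the residuals. Denote its singular values by $y_1\ge\dots\ge y_m$. By Chebyshev's inequality, (C.3) gives
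$$\mathbf P\big(|\hat\sigma^2/\sigma^2-1|\le1/(2\sqrt M)\big)\ge1-\alpha/2.\tag{2.1}$$

**Definition 2.1.** *A certificate of level $\alpha$ at $s$ is a statistic $\Phi$ with values in $\{0,\dots,m\}\cup\{?\}$ such that $\mathbf P(\Phi\notin\{r(s),?\})\le\alpha$ for every $A$. Let $\mathcal O(\Theta)$ be the set of matrices with the same singular values as $\Theta$. The power of $\Phi$ at $\Theta$ is the infimum of $\mathbf P(\Phi=r(s))$ over $\mathcal O(\Theta)$.*

The infimum expresses that the singular vectors are unknown. Besides (1.2) we use
$$N_0(s)=\frac1{s^2}+\max_{i\le m}\Big\{\frac1{(s-a_i)^2}+\frac{\sqrt\nu}{|s^2-a_i^2|}\Big\},\qquad N_\square(s)=\frac12\sum_{i\le m}\Big\{\frac1{(s-a_i)^2}+\frac1{(s+a_i)^2}\Big\},$$
$$N_-(s)=\max\Big\{N_\square(s),\ N(s)-\frac12\sum_{i\le r(s)}\frac1{(s+a_i)^2}\Big\}.$$

Write $r=r(s)$. From (1.2) we have $0\le N-N_\square\le\nu/(2s^2)$ and $N\ge\sqrt{(p-r)(T-r)}/s^2$. The quantity subtracted in $N_-$ is at most $N_\square/2$, and at most $r/(8s^2)$. Hence $2N/3\le N_-\le N$, with $N_-=N$ if $p=T$ or $r=0$. For $r<m$ we also have
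$$1-\frac{N_-}N\le\frac{\min(r,4\nu)}{8\sqrt{(p-r)(T-r)}},\qquad N_0\le4N.\tag{2.2}$$

## 3. MAIN RESULT ON THE NECESSARY SAMPLE SIZE

The lower bound applies even to procedures designed with knowledge of $\sigma$ and of the spectrum at which they are assessed.

**Theorem 3.1.** *Assume (C.1) and (C.2). Let $s>0$ not be a singular value of $\Theta$, and suppose that $n\le(1-\gamma)\sigma^2N_-(s)$ with $\gamma\in(0,1)$. Let $f$ be a statistic with values in $[0,1]$ whose expectation is at least $1-\alpha$ at every parameter having $s$ as a singular value. Then*
$$\sup_{\mathcal O(\Theta)}\mathbf Ef\ \ge\ \beta:=(1-\alpha)^2\Big(1+\frac{100\,n}{\gamma^3\sigma^2N_-(s)}\Big)^{-1}.$$
*In particular, every certificate of level $\alpha$ at $s$ has power at most $1-\beta$ at $\Theta$.*

The proof is in Section C.1. We always have $\beta\ge(1-\alpha)^2\gamma^3/101$, and $\beta\to(1-\alpha)^2$ as $n/(\sigma^2N)\to0$.

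The theorem also limits confidence intervals. Given intervals for $a_r$ and $a_{r+1}$ that are valid for every $A$, one can announce $r$ whenever $s$ lies between them. This is a certificate. Thus, below the threshold, no valid intervals are reliably separated by $s$.

**Remark 3.1.** The constant depends on the singular vectors being unknown. Let $p=T\to\infty$, and let $\Theta$ be diagonal, with half of its entries equal to $s+\delta$ and half equal to $s-\delta$, where $\delta/s\to0$. Then $N(s)\sim p/(2\delta^2)$.

Apply Theorem 4.1 below separately to the first and the last $p/2$ columns. If all singular values of the first block exceed $s$ and none of the second do, then $r(s)=p/2$ by interlacing. This certificate succeeds at this particular $\Theta$ once $n$ exceeds $\sigma^2p/(4\delta^2)$ by a fixed factor. That is half the threshold. Consequently, comparing the law of the data at $\Theta$ with a mixture over real alternatives cannot prove Theorem 3.1.

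## 4. CERTIFICATES AND CONFIDENCE INTERVALS

Noise displaces singular values, so a cutoff $x$ for the sample corresponds to a different level for the population. Put $\hat v=\hat\sigma^2/n$. For $x>0$ define
$$\hat e(x)=1-\hat v\sum_{i\le m}\frac1{x^2-y_i^2},\qquad \hat s(x)^2=x^2\hat e(x)^2-\hat v\nu\,\hat e(x),\qquad d(x)=\min\{x,\min_i|x-y_i|\}.$$
The function $\hat s^2$ is an empirical version of the change of variables used by Vallet, Loubaton and Mestre (2012).

Given constants $K$ and $\Lambda$, call $x$ *regular* if $\hat e(x)>0$, $\hat s(x)^2>0$, and
$$\hat v\Big[\sum_{i\le m}\Big\{\frac1{(x-y_i)^2}+\frac1{(x+y_i)^2}\Big\}+\frac\nu{x^2}\Big]\le K,\qquad d(x)\ge\Lambda\sqrt{\hat v}.\tag{4.1}$$
If some regular $x$ has $\hat s(x)=s$, let $\Phi_s=\#\{i:y_i>x\}$, using the largest such $x$. Otherwise let $\Phi_s=\,?$.

**Theorem 4.1.** *Assume (C.1)–(C.3), and let $\gamma\in(0,1)$. There are constants $K,\Lambda,C$, depending only on $\alpha$ and $\gamma$, such that the following hold for every $A$ and every $s>0$.*

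*(a) With probability at least $1-\alpha$, either $\Phi_s=\,?$, or $s$ is not a singular value of $\Theta$ and $\Phi_s=r(s)$.*

*(b) If $n\ge(1+\gamma)\sigma^2N(s)+C\sigma^2N_0(s)$, then $\mathbf P(\Phi_s=r(s))\ge1-\alpha$.*

The proof is in Section C.2. By (2.2), whenever $r(s)<m$ the required sample size is of order $\sigma^2N(s)$, with no logarithmic or dimensional factor. When no single singular value dominates, the constant is determined too.

**Corollary 4.1.** *Consider any sequence of problems satisfying (C.1) and (C.2), in which $\sigma$ is known or $M=o((n-p)T)$. Suppose that $N_0=o(N)$, and that either $p=T$ or $\min(r,\nu)=o(\sqrt{(p-r)(T-r)})$.*

*(a) If $\liminf n/(\sigma^2N)>1$, there are certificates whose level tends to zero and whose power tends to one.*

*(b) If $\limsup n/(\sigma^2N)<1$, the power of certificates of any fixed level stays bounded away from one.*

We next turn to individual singular values. Call a regular point $x$ *regular for $j$* if
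$$d(x)\ge\Lambda\sqrt{\hat v}\,\log^2\big(e+|x-y_j|/\sqrt{\hat v}\big).$$
With $x$ ranging over such points and $\sup\emptyset=0$, define
$$I_j=\Big[\sup_{x<y_j}\hat s(x),\ \inf_{x>y_j}\hat s(x)\Big].$$

**Theorem 4.2.** *The constants in Theorem 4.1 can be chosen so that the following also hold for every $A$ and every $j\le m$.*

*(a) $\mathbf P(a_j\in I_j)\ge1-\alpha$.*

*(b) Let $0\le s_-\le a_j<s_+$, and put $\ell=\log\big(e+\sqrt n(s_+-s_-)/\sigma+\nu\mathbf 1\{s_-=0\}\big)$. Suppose that*
$$n\ge(1+\gamma)\sigma^2N(s)+C\ell^8\sigma^2N_0(s)$$
*for $s=s_+$, and also for $s=s_-$ if $s_->0$. Then $\mathbf P(I_j\subset[s_-,s_+])\ge1-\alpha$.*

The proof is in Section C.3. Coverage thus holds at ties, at weak signals and at full rank. The next result identifies when the length is parametric.

**Corollary 4.2.** *Let $N^{(j)}$ and $N_0^{(j)}$ be defined with the terms of index $j$ omitted. There is $C'$, depending only on $\alpha$ and $\gamma$, such that if*
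$$n\ge(1+2\gamma)\sigma^2N^{(j)}(a_j)+C'\sigma^2N_0^{(j)}(a_j)\qquad\text{and}\qquad na_j^2\ge\sigma^2\nu,$$
*then $I_j$ has length at most $C'\sigma/\sqrt n$ with probability at least $1-\alpha$.*

**Remark 4.1.** When $C_n=I$, the NNP estimator with penalty $\lambda_n=2nx$ has rank $\#\{i:y_i>x\}$. Theorem 4.1 therefore gives a choice of penalty at which the selected rank has a finite-sample guarantee.

For other designs, and known $\sigma$, one may prefer the singular values of $A$ itself. Adding independent Gaussian noise makes the least squares errors isotropic, so the results of this section apply to $A$ with $n\lambda_{\min}(C_n)$ in place of $n$. The reverse comparison gives Theorem 3.1 with $n\lambda_{\max}(C_n)$.

**Remark 4.2.** The results have three limitations.

- If both $r(s)$ and $|p-T|$ are proportional to the dimensions, our two constants may differ, by a factor of at most $3/2$.
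- We do not claim that $I_j$ is shortest when $a_j$ lies inside a large cluster.
- The proofs use Gaussian errors and give no practical numerical values for $K$ and $\Lambda$.

## 5. EXAMPLES

**Strong low rank signals.** Let $\Theta$ have rank $r$, with $m-r\to\infty$. Suppose the nonzero singular values are so large that their terms in $N$ are negligible. Then the smallest level at which the rank can be certified is asymptotically $\sigma\{(p-r)(T-r)\}^{1/4}/\sqrt n$.

**Rank proportional to the dimension.** Let $p=T\to\infty$, with half of the singular values equal to $a$ and the rest zero. At $s=a/2$ the threshold is $n=\frac{28}9\sigma^2p/a^2$. A certificate based on Weyl's inequality needs at least $16\sigma^2p/a^2$.

**Evenly spaced singular values.** Let $p=T$, with singular values $h,2h,\dots,ph$, and let $s$ be halfway between two of them. Then $N(s)\le\pi^2/(2h^2)$. A signal-to-noise ratio $nh^2/\sigma^2$ exceeding a constant suffices in every dimension. A bound through $\|Z\|$ requires this ratio to be of order $p$.

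## APPENDIX

From now on we multiply $\Theta,\hat\Theta,s,x$ by $\sqrt n/\sigma$, and transpose if $p<T$. We then observe $\hat B=B+Z$, where $B$ is a real $M\times m$ matrix with singular values $a_i$. In these units $\hat v=\hat\sigma^2/\sigma^2$, and $\sigma^2N/n$ becomes $N$. The same holds for $N_0$ and $N_-$.

## APPENDIX A. REQUISITE LEMMAS

For $\omega\in\mathbf C^2$, write $|\omega|=\max(|\omega_1|,|\omega_2|)$ and
$$\mathcal M_B(\omega)=\begin{pmatrix}\omega_1I_M&-B\\-B^\top&\omega_2I_m\end{pmatrix},\qquad G_B(\omega)=\mathcal M_B(\omega)^{-1}.$$
A scalar argument $z$ means $(z,z)$. For a matrix $G$ with this block structure, put $\tau(G)=(\operatorname{tr}G_{22},\operatorname{tr}G_{11})$.

Let $\iota$ denote the number of negative eigenvalues. If $\omega_1,\omega_2>0$ and $\omega_1\omega_2=s^2$, then $\mathcal M_B(\omega)$ is invertible exactly when $s$ is not a singular value of $B$, and
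$$\iota(\mathcal M_B(\omega))=r(s).\tag{A.1}$$

For complex $w$ define
$$g=\sum_{i\le m}\frac1{w-a_i^2},\qquad H=\sum_{i\le m}\frac1{|w-a_i^2|^2},\qquad b=\sum_{i\le m}\frac{a_i^2}{|w-a_i^2|^2},$$
$$\mathcal N(w)=b+\sqrt{H(|w|^2H+\nu)},\qquad\varphi(w)=(1+g)\{w(1+g)+\nu\}.$$
Thus $N(s)=\mathcal N(s^2)$.

**Lemma A.1** (Resolvent identities). *(a) Let $\omega_1\ne0$, $w=\omega_1\omega_2\notin\{a_i^2\}$ and $G=G_B(\omega)$. Then*
$$\tau(G)=(\omega_1g,\ \omega_2g+\nu/\omega_1),\qquad\|G_{12}\|_2^2=b,$$
$$h_1:=\|G_{11}\|_2^2=|\omega_2|^2H+\nu/|\omega_1|^2,\qquad h_2:=\|G_{22}\|_2^2=|\omega_1|^2H.$$
*Hence $\mathcal N(w)=b+\sqrt{h_1h_2}$, and the two coordinates of $\omega+\tau(G)$ have product $\varphi(w)$.*

*(b) We have $|g|\le b+|w|H\le\mathcal N(w)$ and $\nu H\le\mathcal N(w)^2$.*

*(c) If $\mathcal N(w)\le1$ and $\mathcal N(w')\le1$, then $|\varphi(w)-\varphi(w')|\le5|w-w'|$.*

*Proof.* In the singular bases, $G$ is the direct sum of $\nu$ scalars $1/\omega_1$ and the blocks
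$$G^{(i)}=\frac1{w-a_i^2}\begin{pmatrix}\omega_2&a_i\\a_i&\omega_1\end{pmatrix}.\tag{A.2}$$
This gives (a). Part (b) follows from $g=\bar wH-b$.

For (c), define $\tilde H$ and $\tilde b$ like $H$ and $b$, with denominators $(w-a_i^2)(w'-a_i^2)$. Then $g(w)=w'\tilde H-\tilde b$ and $g(w')=w\tilde H-\tilde b$. Substitution gives
$$\varphi(w)-\varphi(w')=(w-w')\{(1-\tilde b)^2-\tilde H(ww'\tilde H+\nu)\}.$$
By Cauchy–Schwarz, $|\tilde b|\le1$ and $|\tilde H(ww'\tilde H+\nu)|\le1$. ∎

**Lemma A.2** (Subordination). *For $\operatorname{Im}z>0$ there is a continuous function $\omega(z)$ with $\operatorname{Im}\omega_1,\operatorname{Im}\omega_2\ge\operatorname{Im}z$ and*
$$\omega(z)+\tau(G_B(\omega(z)))=(z,z).$$
*The product $w(z)=\omega_1(z)\omega_2(z)$ satisfies $\mathcal N(w(z))<1$ and $\varphi(w(z))=z^2$. If $\mathcal N(w(z))\le1-\gamma$ and $\nu\le K|z|^2$, then $|\omega(z)|\le C|z|$ and $\|G_B(\omega(z))\|_2\le C$, where $C=C(\gamma,K)$.*

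*Proof.* We use the following theorem of Helton, Rashidi Far and Speicher (2007). If $\eta$ is a positive linear map on a matrix algebra and $\operatorname{Im}P$ is positive definite, then $G=(P-\eta(G))^{-1}$ has exactly one solution with negative definite imaginary part.

Take $P=\mathcal M_B(z)$ and $\eta(G)=\operatorname{diag}((\operatorname{tr}G_{22})I_M,(\operatorname{tr}G_{11})I_m)$, and set $\omega=(z,z)-\tau(G)$. Continuity follows from uniqueness and the bound $\|G\|\le1/\operatorname{Im}z$. Taking imaginary parts gives
$$\operatorname{Im}\omega-\begin{pmatrix}b&h_2\\h_1&b\end{pmatrix}\operatorname{Im}\omega=(\operatorname{Im}z,\operatorname{Im}z).$$
The Perron root $b+\sqrt{h_1h_2}$ of this matrix is therefore less than one.

Under the additional assumptions, $\gamma\le|1+g|\le2$. The equations
$$z=\omega_1(1+g)=\omega_2(1+g)+\nu/\omega_1$$
give $|z|/2\le|\omega_1|\le|z|/\gamma$, then $|\omega_2|\le C|z|$, and also $|z|^2\le4|w|+2\nu$. Lemma A.1(b) now bounds $|z|^2H$, and hence $h_1$ and $h_2$. ∎

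**Lemma A.3** (From the population to the sample). *Given $\gamma\in(0,1)$ and $K\ge1$, there is $C=C(\gamma,K)$ with the following property. Suppose that $G_0=G_B(\omega)$ satisfies*
$$\mathcal N:=\mathcal N(\omega_1\omega_2)\le1-\gamma,\qquad\|G_0\|_2^2\le K,\qquad\|G_0\|\le1/L,$$
*where $L\ge C$. Put $\zeta=\omega+\tau(G_0)$. With probability at least $1-Ce^{-L/C}$, the matrix $G=G_{\hat B}(\zeta)$ exists and:*

*(a) $|\tau(G)-\tau(G_0)|\le1$;*

*(b) $\mathcal N/(1-\mathcal N)-1\le\|G\|_2^2\le C$;*

*(c) $\|G\|\le CL^{-1/2}$ and $\|G_0\|\le C\|G\|^{1/2}$;*

*(d) if $\omega$ is real, then $\iota(\mathcal M_{\hat B}(\zeta))=\iota(\mathcal M_B(\omega))$.*

*Proof.* **Step 1: The flow.** Let $W_t$ be an $M\times m$ standard Brownian matrix with $W_1=Z$. Let $\mathbf W_t$ be the symmetric matrix with off-diagonal blocks $W_t$ and $W_t^\top$ and zero diagonal blocks. Solve
$$\dot\zeta_t=\tau(G_t),\qquad\zeta_0=\omega,\qquad G_t=G_{B+W_t}(\zeta_t).$$
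The solution is adapted and exists as long as $G_t$ stays bounded.

Write $P^\circ$ for $P$ with its two diagonal blocks set to zero. This operation does not increase any Schatten norm. For any matrix $P$,
$$d\mathbf W\,P\,d\mathbf W=\{\eta(P)+(P^\top)^\circ\}\,dt,\tag{A.3}$$
with $\eta$ as in Lemma A.2. Since $G_t^\top=G_t$, the term $\eta(G_t)$ cancels the motion of $\zeta_t$ in Itô's formula. Thus
$$dG_t=G_t\,d\mathbf W\,G_t+G_tG_t^\circ G_t\,dt.\tag{A.4}$$

**Step 2: Three functionals.** Put $\kappa_t=\|G_t\|_4^4$. Let $(h_1,h_2,b)$ be the squared Frobenius norms of the blocks $11$, $22$ and $12$ of $G_t$. With absolute implied constants, (A.4) and Hölder's inequality give:

| Functional | Drift | Quadratic variation rate |
|---|---|---|
| $\tau(G_t)$ | $O(\Vert G_t\Vert_3^3)$ | $O(\kappa_t)$ |
| $(h_1,h_2,b)$ | $(2bh_1,\,2bh_2,\,b^2+h_1h_2)+O(\kappa_t)$ | $O(\Vert G_t\Vert_6^6)$ |
| $\log\kappa_t$ | $O(\Vert G_t\Vert_2^2)$ | $O(\Vert G_t\Vert^2)$ |

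For the second row, the martingale increment of block $kl$ is $G_{k1}\,dW\,G_{2l}+G_{k2}\,dW^\top G_{1l}$. Its two squared norms give the displayed polynomial. The cross term and the drift in (A.4) give traces of four factors, which are $O(\kappa_t)$.

For the third row, each second-order term of $d\kappa_t$ has the form $\operatorname{tr}(P\,d\mathbf W\,P'\,d\mathbf W)$. Here $P$ and $P'$ are products of $k$ and $6-k$ factors $G_t$ or $G_t^*$, with $2\le k\le4$. By (A.3), such a term is at most a constant times
$$\|G_t\|_k^k\,\|G_t\|_{6-k}^{6-k}\,dt\le\|G_t\|_2^2\,\kappa_t\,dt.$$
The remaining drift is $O(\|G_t\|_6^6)$, which obeys the same bound. The quadratic variation rate of $\kappa_t$ is $O(\|G_t\|_{10}^{10})=O(\|G_t\|^2\kappa_t^2)$.

**Step 3: Stopping.** Consider the ordinary differential equation given by the polynomial drift in the second row. Its solution has $b+\sqrt{h_1h_2}=\mathcal N/(1-t\mathcal N)$. On $[0,1]$ it therefore satisfies
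$$\frac{2\mathcal N}{1-t\mathcal N}\le h_1+h_2+2b\le K_1:=Ke^{2/\gamma}+2/\gamma.$$

Stop the process when $\|G_t\|_2^2$ reaches $K_1+1$ or $|\log(\kappa_t/\kappa_0)|$ reaches $K_2$. Choose $K_2$ to exceed by $2$ the resulting bound on the drift of $\log\kappa_t$.

Since $\kappa_0\le K/L^2$, before stopping we have $\kappa_t\le C/L^2$. Hence $\|G_t\|^2\le C/L$ and $\|G_t\|_3^3\le\|G_t\|_2\kappa_t^{1/2}\le C/L$. By the exponential martingale inequality, outside an event of probability $Ce^{-L/C}$ the stopped martingale part of $\log\kappa_t$ stays within $1$, and the other martingale parts stay within $L^{-1/2}$.

On this event, Gronwall's inequality keeps $(h_1,h_2,b)$ within $CL^{-1/2}$ of the deterministic solution. For large $L$, stopping therefore does not occur by time one. Moreover, $|\tau(G_t)-\tau(G_0)|\le CL^{-1/2}$ throughout, so $|\zeta_1-\zeta|\le CL^{-1/2}$.

**Step 4: Conclusion.** Since $|\zeta_1-\zeta|\,\|G_1\|\le C/L$, the matrix $\mathcal M_{\hat B}$ is invertible along the segment from $\zeta_1$ to $\zeta$. Along this segment the singular values of its inverse change by a factor $1+O(1/L)$, and $\tau$ changes by $O(L^{-1/2})$. This proves (a), (b) and the first part of (c). The second part follows from
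$$\|G_0\|^4\le\kappa_0\le C\|G\|_4^4\le C\|G\|^2\|G\|_2^2.$$
For real $\omega$, we have constructed a continuous path of invertible real symmetric matrices, which proves (d). ∎

**Lemma A.4** (From the sample to the population). *Given $K\ge1$, there is $C=C(K)$ with the following property. For every $B$ and every $z=u+\mathrm iL$ with $L\ge C$, there is an event of probability at least $1-Ce^{-L/C}$ on which the following holds. Suppose that $x\in\mathbf R$ and $\hat\omega\in\mathbf R^2$ satisfy*
$$|x-u|\le L,\qquad\|G_{\hat B}(x)\|_2^2\le K,\qquad|\hat\omega+\tau(G_{\hat B}(x))-(x,x)|\le K.\tag{A.5}$$
*Then:*

*(a) $|\hat\omega_1\hat\omega_2-w(z)|\le CL|z|$;*

*(b) if also $\|G_{\hat B}(x)\|\le1/(CL^2)$, then $\mathcal M_B(\hat\omega)$ is invertible and $\iota(\mathcal M_B(\hat\omega))=\iota(\mathcal M_{\hat B}(x))$.*

*Proof.* For real $\lambda$ and $t\ge0$ we have $|x-\lambda|\le\sqrt2\,|z+\mathrm it-\lambda|$. Thus (A.5) implies
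$$\|G_{\hat B}(z+\mathrm it)\|_2^2\le2K,\qquad\|G_{\hat B}(z)\|\le\sqrt2\,\|G_{\hat B}(x)\|.\tag{A.6}$$
Since $\|G_{\hat B}(z)\|_2^2\ge\nu/|z|^2$, we may assume that $\nu\le2K|z|^2$. Put $\gamma'=1/(2K+3)$.

Suppose first that $\mathcal N(w(z))>1-\gamma'$. As $t\to\infty$, $\mathcal N(w(z+\mathrm it))$ tends to zero, so it equals $1-\gamma'$ for some nonrandom $t$. By Lemma A.2, Lemma A.3 applies at $\omega(z+\mathrm it)$. With the required probability it gives $\|G_{\hat B}(z+\mathrm it)\|_2^2\ge2K+1$. By (A.6), no pair then satisfies (A.5).

Now suppose that $\mathcal N(w(z))\le1-\gamma'$, and apply Lemma A.3 to $G'=G_B(\omega(z))$. The resolvent identity and (A.6) give $|\tau(G_{\hat B}(z))-\tau(G_{\hat B}(x))|\le2KL$. Hence
$$|\hat\omega-\omega(z)|\le C_1L.\tag{A.7}$$
Since $|\omega(z)|\le C|z|$ and $L\le|z|$, this proves (a).

For (b), fix a small $\epsilon=\epsilon(K)$. If the constant in (b) is large enough, Lemma A.3(c) and (A.6) give $\|G'\|\le\epsilon/L$. Also (A.7) gives $|\operatorname{Im}\omega(z)|\le C_1L$. Both inequalities are nonrandom. If either fails, the hypothesis of (b) never holds on our event, so we may assume both.

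By a Neumann series, $G_B(\omega)$ then exists whenever $|\omega-\omega(z)|\le C_1L$, and
$$\|G_B(\omega)\|\le1/L,\qquad\|G_B(\omega)-G'\|_2\le C_2\epsilon,\qquad|\tau(G_B(\omega))-\tau(G')|\le C_2L.$$
For small $\epsilon$, the value of $\mathcal N$ at such points is at most $1-\gamma'/2$. We may therefore apply Lemma A.3 again, at the nonrandom real point $\omega^*=\operatorname{Re}\omega(z)$. Its image $\zeta^*=\omega^*+\tau(G_B(\omega^*))$ is within $C_3L$ of $(x,x)$. We obtain
$$\iota(\mathcal M_B(\hat\omega))=\iota(\mathcal M_B(\omega^*))=\iota(\mathcal M_{\hat B}(\zeta^*))=\iota(\mathcal M_{\hat B}(x)).$$
The first equality holds because $\mathcal M_B$ is invertible on the segment from $\hat\omega$ to $\omega^*$. The second is Lemma A.3(d). The third holds because $C_3L\|G_{\hat B}(x)\|<1$. ∎

For the procedures of Section 4, put
$$\hat\omega(x)=(x,x)-\hat v\,\tau(G_{\hat B}(x)).$$
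By Lemma A.1, its first coordinate is $x\hat e(x)$ and the product of its coordinates is $\hat s(x)^2$. The bracket in (4.1) is $\|G_{\hat B}(x)\|_2^2$, and $\|G_{\hat B}(x)\|\le1/d(x)$. On the event in (2.1), the bound $|\tau(G)|\le\sqrt M\|G\|_2$ gives
$$|\hat\omega(x)+\tau(G_{\hat B}(x))-(x,x)|\le\tfrac12\|G_{\hat B}(x)\|_2.\tag{A.8}$$

**Lemma A.5** (Existence of a regular point). *Given $\gamma\in(0,1)$, there is $C=C(\gamma)$ with the following property. Suppose that $N(s)\le1-\gamma$ and $\delta:=N_0(s)\le1/C$. On the event in (2.1), except with probability $C\exp(-\delta^{-1/2}/C)$, there is $x>0$ with*
$$\hat e(x)>0,\qquad\hat s(x)=s,\qquad\#\{i:y_i>x\}=r(s),$$
$$|x-\varphi(s^2)^{1/2}|\le C,\qquad\|G_{\hat B}(x)\|_2^2\le C,\qquad d(x)\ge\delta^{-1/4}/C.$$

*Proof.* At $w=s^2$ we have $\gamma\le1+g\le2$. Set
$$\omega_1=\{s^2+\nu/(1+g)\}^{1/2},\qquad\omega_2=s^2/\omega_1.$$
Both coordinates of $\omega+\tau(G_B(\omega))$ then equal $x_1=\varphi(s^2)^{1/2}$, and $x_1\ge\gamma s\ge\gamma\delta^{-1/2}$.

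Also $\omega_2\le s\le\omega_1\le s+\sqrt{\nu/\gamma}$ and $\nu/\omega_1^2\le2$. Lemma A.1 and (A.2) give $\|G_B(\omega)\|_2\le C$ and $\|G_B(\omega)\|\le C\delta^{1/2}$. Apply Lemma A.3. Together with (A.8), it gives $|\hat\omega(x_1)-\omega|\le C_1$.

For small $\delta$, the resolvent bounds of that lemma persist on $[x_1-C_1,x_1+C_1]$, up to constant factors. The count of singular values is constant on this interval. Each coordinate of $\hat\omega(x)$ has derivative at least one there, because $-dG_{\hat B}(x)/dx=G_{\hat B}(x)^2$ is positive definite.

Thus $\hat\omega\le\omega$ coordinatewise at the left endpoint, and $\hat\omega\ge\omega$ at the right endpoint. The intermediate value theorem, applied to the product of the positive parts of the two coordinates, gives $x$. ∎

## APPENDIX B. COMPLEX PRIORS AND RELATED LEMMAS

For complex matrices write $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$, without conjugation. In this appendix $B$ is diagonal with entries $a_i$, and $s>0$ differs from every $a_i$.

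**Lemma B.1** (Analytic continuation). *Let $f$ be bounded, measurable and invariant under left and right orthogonal transformations. Then $F(P)=\mathbf Ef(P+Z)$ extends to an entire function on $\mathbf C^{M\times m}$ that depends only on the characteristic polynomial of $P^\top P$. If $\Delta$ is a random complex matrix taking finitely many values and $\Delta'$ is an independent copy, then*
$$|\mathbf EF(B+\Delta)|^2\le\mathbf Ef(B+Z)^2\cdot\mathbf E\exp\langle\Delta,\overline{\Delta'}\rangle.$$

*Proof.* The extension is
$$F(B+\Delta)=\mathbf E_Z[f(B+Z)\mathcal L_\Delta],\qquad\mathcal L_\Delta=\exp\{\langle\Delta,Z\rangle-\tfrac12\langle\Delta,\Delta\rangle\}.$$
Each homogeneous term of its Taylor series at zero is invariant on real matrices. On diagonal matrices, such a term is a symmetric polynomial in the squared entries. By the singular value decomposition, it equals a polynomial in the traces $\operatorname{tr}(P^\top P)^k$ for all real $P$, and therefore for all complex $P$.

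Finally, $\mathbf E_Z[\mathcal L_\Delta\overline{\mathcal L_{\Delta'}}]=\exp\langle\Delta,\overline{\Delta'}\rangle$, so the inequality follows from Cauchy–Schwarz. ∎

**Lemma B.2** (Planting a singular value). *There are a number $\psi\ge N_-(s)$ and a random pair $(S,\Delta)$, taking finitely many values, with the following properties.*

*(a) $0\le S\le2\psi$ and $\mathbf ES=\psi$.*

*(b) When $S>0$, the eigenvalues of $(B+\Delta)^\top(B+\Delta)$ are real and nonnegative, and one of them is $s^2$.*

*(c) For two independent copies of the construction there are real variables $U,V$ such that*
$$\operatorname{Re}\langle\Delta,\overline{\Delta'}\rangle\le\frac{U^2+V^2}{4SS'}\quad\text{when }SS'>0,$$
*and $\mathbf Ee^{\lambda U+\mu V}\le e^{\psi(\lambda^2+\mu^2)}$ for all real $\lambda,\mu$.*

*Proof.* We give one construction for each term in the maximum defining $N_-$. Both use the following fact. If $W$ is symmetric and $W^2\le2\mathbf EW^2$, then
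$$\mathbf Ee^{\lambda W}\le\exp(\lambda^2\mathbf EW^2/2).\tag{B.1}$$
Indeed, $\mathbf EW^{2k}\le2^{k-1}(\mathbf EW^2)^k\le(2k-1)!!\,(\mathbf EW^2)^k$.

**Construction 1: $\psi=N_\square(s)$.** We perturb only the first $m$ rows. Put $c_i^\pm=|s\mp a_i|^{-1}$ and $l_i=c_i^++c_i^-$. Choose independent signs $\varepsilon_i$ with $\mathbf P(\varepsilon_i=\pm1)=c_i^\pm/l_i$. Independently, let $\xi_i=\pm\sqrt{l_i}$ with fair signs.

Set $\Sigma=\operatorname{diag}(\varepsilon_ia_i)$ and $J=\operatorname{sign}(s-\Sigma)$. Let $D$ be diagonal, with entries in $\{1,\mathrm i\}$ and $D^2=J$. With $v=D\xi$, define
$$2S=\xi^\top|s-\Sigma|^{-1}\xi,\qquad\Delta=\operatorname{diag}(\varepsilon)\,vv^\top/(2S).$$
Then $\mathbf ES=\psi$ and $2S\le\sum l_i^2\le4\psi$, which is (a).

The matrix in (b) is $(\Sigma+vv^\top/(2S))^2$. The matrix being squared is similar to $s-JP$, where
$$P=|s-\Sigma|-\xi\xi^\top/(2S)$$
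is positive semidefinite and singular. The eigenvalues of $JP$ are those of the symmetric matrix $P^{1/2}JP^{1/2}$. They are real and include zero, which proves (b).

Let $U$ be the sum of $v_i\overline{v_i'}$ over the indices with $\varepsilon_i=\varepsilon_i'$, and let $V_0$ be the sum over the other indices. Then $U$ is real and
$$\langle\Delta,\overline{\Delta'}\rangle=(U^2-V_0^2)/(4SS').$$
Take $V=\operatorname{Im}V_0$, and put $\rho_i=\mathbf P(\varepsilon_i=\varepsilon_i')\ge1/2$. The factor of index $i$ in $\mathbf Ee^{\lambda U+\mu V}$ is at most
$$\rho_i\cosh\lambda l_i+(1-\rho_i)\cosh\mu l_i\le\{1+\rho_i(\cosh\lambda l_i-1)\}\{1+\rho_i(\cosh\mu l_i-1)\}.$$
By (B.1), this is at most $\exp\{\rho_il_i^2(\lambda^2+\mu^2)/2\}$. Since $\sum\rho_il_i^2=2\psi$, (c) follows.

**Construction 2: $\psi\ge N(s)-\frac12\sum_{i\le r}(s+a_i)^{-2}$, where $r=r(s)$.**

*Step 1: The weights.* For $\omega_1>0$ let $G=G_B(\omega_1,s^2/\omega_1)$, with blocks (A.2). For $i>r$ the block is positive definite. For $i\le r$ all its entries are negative, and it has one eigenvalue of each sign. The positive eigenvalue is at most $1/(s+a_i)$.

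Let $\Gamma$ be obtained from $G$ by setting these $r$ positive eigenvalues to zero. For $i\le r$, the block $\Gamma^{(i)}$ has rank one and negative entries. Then
$$\tfrac12\|\Gamma\|_2^2\ge b+\tfrac12(h_1+h_2)-\tfrac12\sum_{i\le r}(s+a_i)^{-2}.$$
The right side tends to infinity as $\omega_1\to0$ or $\infty$. Choose $\omega_1$ to minimize the left side, and call the minimum $\psi$. It has the required lower bound, because $(h_1+h_2)/2\ge\sqrt{h_1h_2}$.

As $\omega_1$ varies, $G_{11}$ is proportional to $1/\omega_1$, $G_{22}$ is proportional to $\omega_1$, and $G_{12}$ is constant. The differential of $\frac12\|\Gamma\|_2^2$ is $\langle\Gamma,dG\rangle$. At the minimum, therefore,
$$q:=\langle\Gamma_{11},G_{11}\rangle=\langle\Gamma_{22},G_{22}\rangle,\qquad\psi=\tfrac12\langle\Gamma,G\rangle=q+\langle\Gamma_{12},G_{12}\rangle.$$

*Step 2: The random vectors.* Choose independent, symmetric, real pairs $(\xi_i,\chi_i)$ for $i\le m$. Their second moment matrix is $-\Gamma^{(i)}$ for $i\le r$ and $\Gamma^{(i)}$ for $i>r$. Using correlated signs, we may take $|\xi_i|$ and $|\chi_i|$ nonrandom. For $m<i\le M$ take $\xi_i=\pm\omega_1^{-1/2}$ with independent fair signs.

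Let $D_k=\operatorname{diag}(\mathrm iI_r,I_{k-r})$ and $J_k=D_k^2$, and put $u=D_M\xi$ and $v=D_m\chi$. Then
$$u^\top G_{11}u=v^\top G_{22}v=q.$$
Set $Q=u^\top G_{12}v$ and $S=q+Q$, so that $\mathbf ES=\psi$.

The terms of $Q$ with $i\le r$ are nonrandom and nonnegative; call their sum $Q_0$. Each remaining term has nonnegative mean and modulus at most $G^{(i)}_{11}G^{(i)}_{22}$. These moduli sum to at most $q$. Hence $0\le S\le2q+Q_0\le2\psi$, which is (a).

*Step 3: The spectrum is real and nonnegative.* Let $B_\theta=B+\theta uv^\top$. The determinant formula for a rank two update gives
$$\frac{\det(s^2-B_\theta^\top B_\theta)}{\det(s^2-B^\top B)}=(1-\theta Q)^2-\theta^2q^2.$$
When $S>0$, this vanishes at $\theta=1/S$. Let $\theta_*\le1/S$ be its first positive zero, and put $\Delta=\theta_*uv^\top$. When $S=0$, put $\Delta=0$.

Write $B_\theta=D_MRD_m$, where $R$ is real. Then $B_\theta^\top B_\theta$ is similar to $J_mR^\top J_MR$. The real symmetric matrices
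$$P=s^2J_m-R^\top J_MR,\qquad P'=s^2J_M-RJ_mR^\top$$
are positive definite at $\theta=0$. Their determinants are nonzero constant multiples of $\det(s^2-B_\theta^\top B_\theta)$. Both therefore remain positive definite for $\theta<\theta_*$. It follows that $J_mR^\top J_MR=s^2-J_mP$ has real eigenvalues.

Suppose that one of them is $\lambda<0$, with real eigenvector $e$. From $e^\top Pe=(s^2-\lambda)e^\top J_me$ we get $e^\top J_me>0$. But $e'=J_MRe$ then satisfies
$$e'^\top P'e'=\lambda(s^2-\lambda)\,e^\top J_me<0,$$
a contradiction. Letting $\theta\uparrow\theta_*$ proves (b).

*Step 4: The overlap.* Take $U=\xi^\top\xi'+\chi^\top\chi'$ and $V=0$. Then
$$\langle\Delta,\overline{\Delta'}\rangle=\theta_*\theta_*'(\xi^\top\xi')(\chi^\top\chi')\le U^2/(4SS').$$
The summands of $U$ are independent and symmetric. That of index $i$ has variance $\|\Gamma^{(i)}\|_2^2$ and modulus at most $|\operatorname{tr}\Gamma^{(i)}|\le\sqrt2\,\|\Gamma^{(i)}\|_2$. This includes the scalar blocks. The variances sum to $2\psi$, so (B.1) proves (c). ∎

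## APPENDIX C. PROOF OF MAIN RESULTS

**C.1. Proof of Theorem 3.1.** Average $f$ over the residuals and over Haar distributed left and right rotations of $\hat B$. The averaged statistic is invariant and still satisfies the hypothesis. Its expectation at $B$ is at most the supremum in the theorem. We may therefore assume that $f$ is invariant and $B$ is diagonal.

Take the prior of Lemma B.2, for which $\psi\ge1/(1-\gamma)$. By part (a) of that lemma, the event $\{S\ge(1-\gamma/4)\psi\}$ has probability at least $\gamma/5$. Condition the prior on this event.

By Lemma B.2(b) and Lemma B.1, each value $F(B+\Delta)$ equals the value of $F$ at a real matrix having $s$ as a singular value. It is therefore at least $1-\alpha$.

Put $c=1/\{4(1-\gamma/4)^2\psi^2\}$. Then $4c\psi\le\min(1-\gamma/2,\,2/\psi)$. Integrate the bound of Lemma B.2(c) over independent $N(0,2c)$ values of $\lambda$ and $\mu$. For the unconditioned prior this gives
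$$\mathbf Ee^{c(U^2+V^2)}-1\le\frac{4c\psi}{1-4c\psi}\le\frac4{\gamma\psi}.$$
The variable $e^{c(U^2+V^2)}-1$ is nonnegative, so conditioning both copies multiplies its mean by at most $25/\gamma^2$. Since $f^2\le f$, Lemma B.1 yields
$$(1-\alpha)^2\le\mathbf Ef(B+Z)\Big(1+\frac{100}{\gamma^3\psi}\Big).$$
This is the first assertion.

For a certificate take $f=\mathbf 1\{\Phi\ne r\}$, where $r$ is the count at $B$. A matrix having $s$ as a singular value is a limit of matrices whose count differs from $r$, since that singular value can be moved to either side of $s$. By continuity, $f$ satisfies the hypothesis. ∎

**C.2. Proof of Theorem 4.1.** Let $K$ be twice the constant of Lemma A.5 with parameter $\gamma/2$. We work on the event in (2.1), where $1/2\le\hat v\le3/2$.

**Step 1: A grid.** For a nonrandom real $x_0$ and $k\in\mathbf Z$, put
$$L_k=L_0\log(e+|k|),\qquad z_k=x_0+k+\mathrm iL_k.$$
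Choose $L_0=L_0(\alpha,K)\ge1$ so large that the events of Lemma A.4, with constant $2K$, hold at all the $z_k$ simultaneously with probability at least $1-\alpha/4$.

For a regular $x$, choose $k$ with $|x-x_0-k|\le1$. By (4.1) and (A.8), the pair $(x,\hat\omega(x))$ satisfies (A.5) at $z_k$. Lemma A.4(b) and (A.1) then show that
$$d(x)\ge CL_k^2\quad\Longrightarrow\quad\hat s(x)\notin\{a_i\}\ \text{ and }\ \#\{i:y_i>x\}=r(\hat s(x)).\tag{C.1}$$

**Step 2: Locating the solutions.** The set $\{w:\mathcal N(w)\le1\}$ is closed and nonempty. Let $w_0$ be a point of it nearest to $s^2$, and take $x_0=|\varphi(w_0)|^{1/2}$.

Suppose that $x$ is regular and $\hat s(x)=s$. Lemma A.4(a) gives $|w(z_k)-s^2|\le CL_k|z_k|$. Since $\mathcal N(w(z_k))<1$, the choice of $w_0$ implies $|w(z_k)-w_0|\le2CL_k|z_k|$. By Lemma A.1(c),
$$\big||z_k|^2-x_0^2\big|\le|z_k^2-\varphi(w_0)|\le10CL_k|z_k|.$$
Hence $\big||z_k|-x_0\big|\le10CL_k$. Also $\big||z_k|-x\big|\le1+L_k$. It follows that
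$$|k|\le2+(10C+1)L_0\log(e+|k|).$$
This bounds $|k|$ by a constant depending only on $\alpha$ and $\gamma$. For large enough $\Lambda$, the premise of the implication (C.1) now follows from (4.1). This proves (a), with probability at least $1-3\alpha/4$.

**Step 3: Power.** The hypothesis of (b) gives $N(s)\le1-\gamma/2$ and $N_0(s)\le1/C$. Take $C$ large in terms of $\alpha$, $\gamma$ and $\Lambda$. Outside a further event of probability $\alpha/4$, Lemma A.5 provides a regular $x$ with $\hat s(x)=s$. Step 2 shows that the announcement is correct. ∎

**C.3. Proof of Theorem 4.2.** For (a), use Step 1 of Section C.2 with $x_0$ a median of $y_j$. Since $y_j$ is a $1$-Lipschitz function of $Z$, Gaussian concentration gives $|y_j-x_0|\le C_\alpha$ with probability at least $1-\alpha/4$. On that event,
$$L_k\le C\log\big(e+|x-y_j|/\sqrt{\hat v}\big).$$
For large $\Lambda$, the conclusion of the implication (C.1) therefore holds at every point regular for $j$. If such a point has $x<y_j$, then $r(\hat s(x))\ge j$, so $\hat s(x)<a_j$. If it has $x>y_j$, then $\hat s(x)>a_j$. This proves (a).

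For (b), suppose first that $s_->0$. Lemma A.5 gives points $x_-<y_j<x_+$ with $\hat s(x_\pm)=s_\pm$. Since $\varphi(s_\pm^2)^{1/2}\ge\gamma s_\pm/2$, Lemma A.1(c) gives
$$|x_\pm-y_j|\le x_+-x_-\le C_1(1+s_+-s_-).$$
If $s_-=0$, only $x_+$ is needed, and $x_+-y_j\le x_+\le C_1(1+s_++\sqrt\nu)$.

In both cases the logarithm in the definition of regularity for $j$ is at most $C_2\ell$. On the other hand, Lemma A.5 and the hypothesis give
$$d(x_\pm)\ge N_0(s_\pm)^{-1/4}/C_3\ge C^{1/4}\ell^2/C_3.$$
For large $C$, the points are thus regular for $j$, and the total failure probability is at most $\alpha$. ∎

**C.4. Proof of the corollaries.** In Corollary 4.1, the bounds of Section 2 give $N_-/N\to1$. Part (b) follows from Theorem 3.1. Part (a) follows from Theorem 4.1, with $\gamma$ small and fixed and $\alpha$ tending to zero slowly enough.

For Corollary 4.2, take $s_\pm=a_j\pm u$, where $u$ is a large constant. The hypothesis makes $a_j$ and every $|a_i-a_j|$, $i\ne j$, at least $\sqrt{C'}$. For fixed $u$ and $C'\to\infty$, the terms with $i\ne j$ therefore change by a factor $1+o(1)$, uniformly, when $a_j$ is replaced by $s_\pm$.

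Since $\nu\le a_j^2$, the term of index $j$ adds $O(u^{-2})$ to each of $b$, $s_\pm^2H$ and $\nu H$. Hence
$$N(s_\pm)\le\frac1{1+2\gamma}+O(1/u)+o(1),\qquad N_0(s_\pm)=O(1/u)+o(1).$$
Here $\ell=\log(e+2u)$. Choosing first $u$ and then $C'\ge2u$ large enough verifies the hypothesis of Theorem 4.2(b). ∎
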